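# Generic Data Are the Worst Case for Dictionary Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A dictionary *$s$-represents* a data set if each data vector is a linear combination of at most $s$ dictionary vectors. Counting degrees of freedom in the associated pinned subspace-incidence system shows that $m$ generic vectors in $\mathbb{R}^d$ need at least $(d-s)m/(d-1)$ dictionary vectors. We ask whether special data can need more than generic data, and show that they cannot. For $1\le s<d\le m$, every set of $m$ vectors in $\mathbb{R}^d$ is $s$-represented by a real dictionary of size
$$N=\max\left\{d,\ \left\lceil \frac{(d-s)\,m}{d-1}\right\rceil\right\},$$
and almost every set needs this many. A deterministic algorithm finds the dictionary in $m\,d^{O(1)}$ arithmetic operations, using only linear algebra and matroid union. The theorem holds over every field of characteristic zero or greater than $d$, and can fail in characteristic two. As an application, we obtain pinned subspace-incidence systems that are both minimally and globally rigid.

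## 1 Introduction

For a data set $X=[x_1\ldots x_m]$ in $\mathbb{R}^d$, let $n_s(X)$ be the smallest size of a dictionary that $s$-represents $X$. This is the least $n$ for which $X=D\Theta$, where $D$ has $n$ columns, called *atoms*, and each column of $\Theta$ has at most $s$ nonzero entries.

Sitharam, Tarifi and Wang [11] treat such a factorization as a realization of a *pinned subspace-incidence system*. The atoms are the vertices of a hypergraph, and the supports of the columns of $\Theta$ are its hyperedges. Each data vector is a *pin* through which the span of a hyperedge must pass. They show that generic data satisfy $n_s(X)\ge (d-s)m/(d-1)$. For sufficiently large multiples $m$ of $d-1$, they also give a construction aimed at this bound. It fixes a hypergraph in advance, assumes generic pins, and solves polynomial systems whose solutions may be complex.

This leaves a basic problem, which we have not seen posed.

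**Problem 1 (Worst-Case Dictionary Size).** Given $d$, $s$ and $m$, find the maximum of $n_s(X)$ over all sets of $m$ vectors in $\mathbb{R}^d$.

A complex solution for generic pins does not settle Problem 1, for two reasons. First, a real system can lack real solutions on an open set of inputs. Second, realizations do not pass to limits. For instance, six generic points of the projective plane lie in pairs on the sides of a triangle. If the points move so that the three sides become concurrent, the three atoms collapse to one.

For tensor rank, both effects change the answer. A generic complex $2\times2\times2$ tensor has rank 2, but special complex tensors and an open set of real tensors have rank 3 (see [1] for the general theory). We show that neither effect changes the dictionary size, provided the hypergraph may depend on the data.

## 2 Contributions

We solve Problem 1 for all $1\le s<d\le m$. (For $m<d$ the answer is plainly $m$.)

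- We prove that the maximum of $n_s(X)$ is $N$, and that almost all data attain it (Theorem 10). The upper bound needs no genericity, general position or divisibility assumption.
- The main tool is a *balancing theorem* (Theorem 5). It produces coordinates in which each vector meets a prescribed sparsity budget, under a counting condition on subsets. Its proof combines a trace argument with matroid union.

We then give three applications.

- A dictionary of size at most $N$ can be computed in $m\,d^{O(1)}$ operations without leaving the field of the data (Corollary 11).
- Whenever $n\ge d$ and $(d-1)n=(d-s)m$, some $s$-uniform hypergraph with $n$ vertices and $m$ hyperedges has exactly one realization for generic pins, and that realization is a rational function of the pins (Corollary 12).
- We determine the exact worst-case space of linear data structures with $s$ probes (Corollary 13).

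The closest earlier work is [11]. Our lower bound is its parameter count. Our Lemma 8 adds $d-1$ pins and $d-s$ atoms at a time, as its construction does, but works for arbitrary pins. We do not use the rigidity characterization of [11].

Dictionaries with exactly $d$ atoms appear in coding theory as sparse and balanced generator matrices [2, 3, 6, 12]. Those papers construct a suitable code, which in our terms means choosing the data. Dvir, Golovnev and Weinstein [4] study $n_s(X)$ as a variant of the outer dimension of Paturi and Pudlák [9], with a view to explicit lower bounds. Mulayoff and Michaeli [8] bound the size of dictionaries that approximate all vectors at once. Our theorem is analogous to Valiant's result [13] that, over an infinite field, the maximum rigidity of a matrix equals the value given by a parameter count.

## 3 Preliminaries

Throughout, $\mathbb{F}$ is a field of characteristic zero or greater than $d$. Dictionaries for data in $\mathbb{F}^d$ are taken over $\mathbb{F}$. Families of vectors may contain repeated and zero vectors, and hypergraphs may have repeated hyperedges. For numbers $(\sigma_j)_{j\in E}$ and $R\subseteq E$, we write $\sigma(R)=\sum_{j\in R}\sigma_j$.

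**Definition 1.** In a matroid on $E$ with rank function $r$, the *nullity* of $R\subseteq E$ is $\nu(R)=|R|-r(R)$. A *cobasis* is the complement of a basis. A set is *coindependent* if it lies in a cobasis.

For the matroid of a family $(x_j)_{j\in E}$, the nullity $\nu(R)$ is the dimension of the space of *relations* $\sum_j\lambda_jx_j=0$ supported on $R$. We use two standard facts.

- The largest coindependent subset of $Q$ has size $\nu(E)-\nu(E\setminus Q)$.
- In the contraction by $R$, a set $Q\subseteq E\setminus R$ has nullity $\nu(R\cup Q)-\nu(R)$.

**Theorem 2 (matroid union; [5], [10, Chapter 42]).** *Let $M_1,\ldots,M_q$ be matroids on $E$ with nullity functions $\nu_1,\ldots,\nu_q$, and let $\sigma_j$ be positive integers. Consider sets $I_1,\ldots,I_q$, with $I_i$ coindependent in $M_i$, such that each $j$ lies in at most $\sigma_j$ of them. The maximum of $\sum_i|I_i|$ is*
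$$\min_{R\subseteq E}\Big(\sigma(R)+\sum_i\big(\nu_i(E)-\nu_i(R)\big)\Big).$$
*In particular, all the $I_i$ can be cobases if $\sigma(R)\ge\sum_i\nu_i(R)$ for every $R$. Given independence oracles, optimal sets and a minimizing $R$ can be found in time polynomial in $q$ and $\sigma(E)$.*

This is the usual statement applied to the dual matroids, with each $j$ replaced by $\sigma_j$ parallel copies.

## 4 Lifting and Balancing

### 4.1 Lifting the Data

Let $K\subseteq\mathbb{F}^E$ be any subspace of the relations of $(x_j)_{j\in E}$. The *lift along $K$* is the family of classes $\tilde x_j$ of the unit vectors in $\mathbb{F}^E/K$. Its space of relations is exactly $K$, so its rank is $|E|-\dim K$.

The assignment $\tilde x_j\mapsto x_j$ extends to a linear map. This map carries any dictionary for the lift to a dictionary for the data, with the same coefficients. Thus, to obtain $n$ atoms, it suffices to find a lift of rank $n$ and a basis in which every lifted vector is $s$-sparse.

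We construct the dual basis. The task is then to find independent linear functionals, each vanishing on many of the vectors.

### 4.2 Choosing Independent Hyperplanes

The next lemma is the only place where the characteristic is used.

**Lemma 3.** *Let $W$ be a finite-dimensional space and $L\subseteq W$ a subspace of dimension $k$, with $1\le k\le d$. Let $Y_1,\ldots,Y_{k-1}$ be bases of $W$, and let $Y_0$ be a basis of a complement of $L$. Then there are functionals $h_1,\ldots,h_k$ on $W$ such that:*

1. *their restrictions to $L$ form a basis of $L^*$;*
2. *a vector lying in $\mu$ of the sets $Y_0,\ldots,Y_{k-1}$ is annihilated by at least $\mu$ of the $h_i$.*

*Proof.* We use induction on $k$. For $k=1$, take a functional with kernel $\langle Y_0\rangle$.

For $k\ge2$, let $\pi$ be the projection of $W$ onto $L$ along $\langle Y_0\rangle$, and let $(y^*)$ be the basis dual to $Y_{k-1}$. Then
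$$\sum_{y\in Y_{k-1}}y^*(\pi y)=\operatorname{tr}\pi=k\ne0 .$$
Choose $y\in Y_{k-1}$ with $y^*(\pi y)\neq0$, and put $h_k=y^*$ and $L'=L\cap\ker h_k$. We have $L=L'\oplus\langle\pi y\rangle$. Hence $y\notin Y_0$, and $Y_0\cup\{y\}$ is a basis of a complement of $L'$.

Apply the induction hypothesis to $L'$ and the sets $Y_0\cup\{y\},Y_1,\ldots,Y_{k-2}$, obtaining $h_1,\ldots,h_{k-1}$. Property 1 holds because $h_k$ vanishes on $L'$ but not on $L$. Property 2 holds because $h_k$ annihilates $Y_{k-1}\setminus\{y\}$, while the occurrence of $y$ in $Y_{k-1}$ has been moved to $Y_0$. ∎

### 4.3 The Balancing Theorem

We will choose several groups of functionals that draw on the same sparsity budgets.

**Definition 4 (Layer).** A *layer* on a finite set $E$ consists of a subset $E'\subseteq E$, a family $(y_j)_{j\in E'}$ in a vector space, and a subspace $L$ of that space with $\dim L\le d$. For $R\subseteq E$, put
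$$W(R)=\langle y_j: j\in R\cap E'\rangle,\qquad k(R)=\dim\big(L\cap W(R)\big),\qquad \nu(R)=|R\cap E'|-\dim W(R).$$
A *row system on $R$* is a list of $k(R)$ functionals on $W(R)$ that are independent on $L\cap W(R)$. Its *load* on $j\in R\cap E'$ is the number of these functionals that are nonzero on $y_j$. Its load on every other element is zero.

**Theorem 5 (balancing).** *Consider finitely many layers on $E$, with functions $k_i$ and $\nu_i$. Let $\sigma_j$ be positive integers such that*
$$\sigma(R)\ \ge\ \sum_i k_i(R)\big(\nu_i(R)+1\big)\qquad\text{for all }R\subseteq E. \tag{1}$$
*Then the layers have row systems on $E$ whose total load on each $j$ is at most $\sigma_j$.*

*Proof.* We use induction on $|E|$, the empty case being trivial. In each layer, replace the ambient space by $W=W(E)$ and $L$ by $L\cap W$. Discard the layers with $L=0$.

*Choosing a subset.* With a layer having $\dim L=k$, associate $k$ matroids: $k-1$ copies of the matroid of the $y_j$, and one copy of the matroid of their images in $W/L$. Extend them to $E$ by making the elements outside $E'$ coloops. A set $R$ has nullity $\nu(R)$ in the first $k-1$ matroids and $\nu(R)+k(R)$ in the last. The sum of its nullities over all matroids of all layers is therefore
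$$\phi(R)=\sum_i\big(k_i(E)\,\nu_i(R)+k_i(R)\big).$$

The function $\phi-\sigma$ is zero at $\emptyset$, and by (1) it is at most zero at $E$. So it has a maximizer $R\ne E$. By induction, there are row systems on $R$ that respect the budgets on $R$.

For $Q\subseteq E\setminus R$, maximality gives $\sigma(Q)\ge\phi(R\cup Q)-\phi(R)$. By Theorem 2, the contractions $M/R$ of our matroids have cobases $J_M$ such that each $j\in E\setminus R$ lies in at most $\sigma_j$ of them.

*Extending the row systems.* Fix a layer, and let $h'_1,\ldots,h'_{k'}$ be its row system on $R$. Let $U=\{u_1,\ldots,u_{k'}\}$ be the dual basis of $L\cap W(R)$. Let $T$ be a basis of the common kernel of the $h'_a$ in $W(R)$. Then $U\cup T$ is a basis of $W(R)$, and $T$ maps to a basis of the image of $W(R)$ in $W/L$.

For each of the first $k-1$ matroids $M$ of the layer, the set
$$U\cup T\cup\{y_j: j\in E'\setminus(R\cup J_M)\}$$
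is a basis of $W$. For the last matroid, the same expression without $U$ is a basis of a complement of $L$. Lemma 3, applied to these $k$ sets, gives a row system on $E$.

Its load on $j\in E'\setminus R$ is at most the number of this layer's cobases $J_M$ that contain $j$. Summing over the layers, the budgets outside $R$ are respected.

All the new functionals vanish on $T$, and at most one is nonzero on each $u_a$. For $j\in R\cap E'$ we have
$$y_j\equiv\sum_a h'_a(y_j)\,u_a \pmod{\langle T\rangle}.$$
So the load on $j$ has not increased, and the budgets on $R$ are respected as well. ∎

Taking one layer, with $L$ equal to the whole span, gives the following.

**Corollary 6.** *Let $(x_j)_{j\in E}$ have rank at most $d$, and let the positive integers $\sigma_j$ satisfy $\sigma(R)\ge r(R)(\nu(R)+1)$ for all $R\subseteq E$. Then the span of the family has a basis in which each $x_j$ has at most $\sigma_j$ nonzero coordinates.*

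## 5 The Worst-Case Dictionary Size

### 5.1 Required Constructions

In this subsection $2\le s<d$. We write
$$b=s-1,\qquad z=d-s,\qquad\text{so that}\quad b+z=d-1 .$$
The first lemma says when a single basis is enough.

**Lemma 7.** *A family of rank at most $d$ and nullity $g$, where $gz\le db$, is $s$-represented by a basis of its span.*

*Proof.* Apply Corollary 6 with all $\sigma_j=s$. For a subset of rank $r$ and nullity $\nu\le g$, the required inequality $s(r+\nu)\ge r(\nu+1)$ is equivalent to $r(\nu-b)\le s\nu$. This is clear if $\nu\le b$. Otherwise $r(\nu-b)\le d(\nu-b)\le s\nu$, because $\nu z\le db$. ∎

The second lemma enlarges an existing dictionary at exactly the rate of the parameter count.

**Lemma 8.** *Given $s$ linearly independent atoms in $\mathbb{F}^d$, any $d-1$ vectors can be $s$-represented after adding $z$ further atoms.*

*Proof.* The atoms and the vectors together form a family of size $d+b$. Lift it along a $b$-dimensional space of relations. The lift has rank $d$, and the lifted atoms remain independent. Give each atom budget 1 and each other vector budget $s$.

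Consider a subset with $a$ atoms, $p$ other vectors, rank $r$ and nullity $\nu$. Then $a\le s$ and $\nu\le\min(b,p)$. Its budget is $r+\nu+bp$, so Corollary 6 requires $\nu(r-1)\le bp$. Indeed,
$$\nu(r-1)=\nu(a-1)+\nu(p-\nu)\le\nu b+b(p-\nu)=bp .$$
The resulting basis has $d=s+z$ members, of which $s$ are multiples of the lifted atoms. Map it back to $\mathbb{F}^d$. ∎

For dictionary sizes $d+t$ with $0<t<z$, we will use two bases that share $d-t$ atoms. The third lemma chooses the subspace spanned by the shared atoms, unless the data contain a dense part that can be split off.

**Lemma 9.** *Let $t,\gamma$ be positive integers with $t<z$ and*
$$\gamma z\le(s+t)\,b. \tag{2}$$
*Let $S$ index a family of rank $d$ and nullity $\gamma$. Then at least one of the following exists.*

**(A)** *A nonempty set $R\subseteq S$ with $r(R)<t$ and $r(R)\,b\le\nu(R)\,z$.*

**(B)** *A partition $S=B\sqcup C$, with $C$ independent of size $d-t$, such that:*

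- **(B1)** *if $\gamma<b$, then $(d-1)\,\nu(P\cup C)\le b\,(|P|+s)$ for every $P\subseteq B$;*
- **(B2)** *if $\gamma>b$ and $t>b$, then $\nu(B)\le\gamma-s$.*

*Proof.* Assume that no set satisfies (A). Put $\rho=(d-1)/b>1$, and let $q$ be an integer with $1\le q\le\rho$. We claim that every $R\subseteq S$ satisfies
$$|R|+q\big(\gamma-\nu(R)\big)\ \ge\ u:=\min(q\gamma,\ t+\gamma). \tag{3}$$
If $r(R)\ge t$, the left side is at least $r(R)+\gamma\ge t+\gamma$. Otherwise $r(R)b\ge\nu(R)z$, so $|R|\ge\rho\,\nu(R)\ge q\,\nu(R)$, and the left side is at least $q\gamma$.

By Theorem 2 there are disjoint coindependent sets $I_1,\ldots,I_q$ of total size at least $u$. Enlarge $I_1$ to a cobasis, removing the added elements from the other sets. Then trim the other sets until the total size is exactly $u$.

Suppose $\gamma<b$. Take $q=\lfloor\rho\rfloor$, and let $B$ be any set of size $t+\gamma$ containing all the $I_i$. Its complement $C$ has size $d-t$ and lies in the basis $S\setminus I_1$. Let $P\subseteq B$ and $\beta=\nu(P\cup C)$. A coindependent subset of $B\setminus P$ has at most $\gamma-\beta$ elements, so
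$$|P|\ge u-q(\gamma-\beta).$$
If $u=q\gamma$, this gives $|P|\ge q\beta\ge\rho\beta-\beta\ge\rho\beta-s$. If $u=t+\gamma$, then $u\ge\rho\gamma-s$ by (2), and again $|P|\ge\rho\beta-s$. This proves (B1).

Suppose $\gamma>b$ and $t>b$. Then $z>b$, so we may take $q=2$, and $|I_2|=\min(\gamma,t)\ge s$. Since $d-t>s$, we can choose $C\subseteq S\setminus I_1$ of size $d-t$ containing $s$ elements of $I_2$. Then $C$ is independent and has a coindependent subset of size $s$. Hence $\gamma-\nu(B)\ge s$, which proves (B2).

In all other cases, any independent set $C$ of size $d-t$ will do. ∎

### 5.2 Determining the Size

**Theorem 10 (main theorem).** *Let $1\le s<d\le m$, let $\mathbb{F}$ have characteristic zero or greater than $d$, and put $N=\max\{d,\lceil(d-s)m/(d-1)\rceil\}$.*

1. *Every $X\in\mathbb{F}^{d\times m}$ satisfies $n_s(X)\le N$.*
2. *Some nonzero polynomial vanishes on all $X$ with $n_s(X)<N$.*

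*In particular, over $\mathbb{R}$ the maximum of $n_s(X)$ is $N$, and it is attained outside a set of measure zero.*

Lemmas 7 and 8 reduce part 1 to dictionary sizes strictly between $d$ and $2d-s$. For these we lift the data to two copies of $\mathbb{F}^d$ glued along a subspace. We then apply Theorem 5 with one layer for each copy and one for the common subspace.

**Example 1.** For $d=11$, $s=3$ and $m=15$, we have $N=12$. The proof splits generic data into sets $A,B,C$ of sizes $3,2,10$ and lifts them to dimension 12. One functional is supported on $A$ and one on $B$. Each of the other ten vanishes on eleven lifted vectors. The total load is $3+2+10\cdot4=45=sm$, so the balancing has no room to spare.

*Proof of the main theorem.* We begin with part 2. Suppose $X$ has a dictionary of size $n=N-1$. If $N=d$, then all $d\times d$ minors of $X$ vanish.

Otherwise $(d-1)n+sm<dm$. We may assume that every atom has some coordinate equal to 1. Once these coordinates and the supports are fixed, the $dm$ entries of $X$ are polynomials in $(d-1)n+sm$ parameters. They therefore satisfy a nonzero polynomial equation. Multiply these polynomials over the finitely many choices.

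Part 1 is trivial for $s=1$, so let $s\ge2$. We prove the following statement by induction on $m=n+g$:

> If $n\ge d$, $g\ge0$ and $gz\le nb$, then any family $(x_j)_{j\in E}$ of $n+g$ vectors in $\mathbb{F}^d$ is $s$-represented by at most $n$ atoms.

The inequality $gz\le nb$ is equivalent to $(d-s)m\le(d-1)n$, so taking $n=N$ gives part 1.

**Step 1: reducing the range.** Suppose $n\ge d+z$ and $g\ge b$. Set aside $d-1$ vectors. The pair $(n-z,g-b)$ satisfies the hypotheses, so the remaining vectors need at most $n-z$ atoms. We may assume that $s$ of these atoms are independent: otherwise, replace them by a basis of $\mathbb{F}^d$ that extends a basis of their span. Lemma 8 now finishes this case.

In the remaining cases we may assume that the data have rank $d$, after lifting along an $(m-d)$-dimensional space of relations. If $gz\le db$, apply Lemma 7 to a subfamily of size $d+g$ and rank $d$, and use the other $n-d$ vectors as their own atoms.

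We are left with $gz>db$. This forces $g>b$ and $n>d$. Since the first case does not apply, also $n<d+z$. Put
$$t=n-d,\qquad \gamma=g-b,\qquad c=d-t .$$
Then $1\le t<z$, $\gamma\ge1$ and $c>s$. The hypothesis $gz\le nb$ becomes (2).

Choose $S\subseteq E$ of size $d+\gamma$ and rank $d$, and apply Lemma 9. Suppose it gives a set $R$ as in (A). Then $\nu(R)z\le\gamma z\le db$, so $R$ needs at most $r(R)$ atoms by Lemma 7. The pair $(n-r(R),\,g-\nu(R))$ satisfies the hypotheses, so induction handles $E\setminus R$. We may therefore assume that we have a partition $S=B\sqcup C$ as in (B).

**Step 2: the lift and its layers.** Let $A=E\setminus S$. Then $|A|=t+b$, $|B|=t+\gamma$ and $|C|=c$. Since $|A\cup C|=d+b$, there is a $b$-dimensional space $K_A$ of relations supported on $A\cup C$. Let $K_B$ be the $\gamma$-dimensional space of all relations supported on $S$.

As $C$ is independent, $K_A\cap K_B=0$. For the same reason, the coordinate projections $K_A\to\mathbb{F}^A$ and $K_B\to\mathbb{F}^B$ are injective.

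Lift the data along $K_A\oplus K_B$. The lifted space $V$ has dimension $n$, and its subspace $L=\langle\tilde x_j:j\in C\rangle$ has dimension $c$. Moreover,
$$V/L=V_A\oplus V_B,$$
where $V_A$ and $V_B$ are the quotients of $\mathbb{F}^A$ and $\mathbb{F}^B$ by the projections of $K_A$ and $K_B$. Both have dimension $t$. We use three layers:

- all lifted vectors in $V$, with the subspace $L$;
- the images in $V_A$ of the vectors indexed by $A$, with the subspace $V_A$;
- the images in $V_B$ of the vectors indexed by $B$, with the subspace $V_B$.

Row systems for these layers, pulled back to $V$, give $c+2t=n$ functionals that form a basis of $V^*$. Those from the second layer vanish on $\tilde x_j$ for $j\notin A$, and those from the third vanish for $j\notin B$. The total load on $j$ is thus the number of nonzero coordinates of $\tilde x_j$ in the dual basis. It remains to verify (1) with all $\sigma_j=s$.

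**Step 3: the counting condition.** Fix $R\subseteq E$ and let $P=R\cap B$. Let $k$ and $\eta$ be the values $k(R)$ and $\nu(R)$ of the first layer. Let $r_A,\alpha$ and $r_B,\beta$ be the corresponding values for the other two layers. We keep $\nu$ for nullity in the unlifted data. Then
$$k\le c,\qquad r_B\le t,\qquad \alpha\le b,\qquad \beta=\nu(P\cup C)\le\gamma .$$
Counting $R$ in two ways gives
$$|R|=k+r_A+r_B+\eta=|R\cap C|+(r_A+\alpha)+(r_B+\beta).$$
Since $|R\cap C|\le k$, it follows that
$$\eta\le b+\beta\qquad\text{and}\qquad\beta\le k+\eta. \tag{4}$$
Condition (1) reads $k(\eta-b)+r_A(\alpha-b)+r_B(\beta-b)\le s\eta$. As $\alpha\le b$, it suffices to prove
$$\Psi:=k(\eta-b)+r_B(\beta-b)-s\eta\ \le\ 0 .$$

*Case 1: $\eta\ge b$.* Using $k\le c$, $c>s$ and (4), we get
$$\Psi\le(c-s)\beta-sb+r_B(\beta-b).$$

- If $\beta\ge b$, then $r_B\le t$ gives $\Psi\le z\beta-(s+t)b$. This is at most zero by (2).
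- If $\beta<b\le\gamma$, then (2) gives $z\le s+t$. Hence $c-s=z-t\le s$, and $\Psi\le s\beta-sb<0$.
- If $\gamma<b$, use $r_B\beta\le t\beta$ and $r_B=|P|-\beta$. By (B1),
$$\Psi\le z\beta-sb-b(|P|-\beta)=(d-1)\beta-b(|P|+s)\le0 .$$

*Case 2: $\eta<b$.* If $\beta\le b$, no term of $\Psi$ is positive. So assume $\beta>b$, and hence $\gamma>b$. By (2) and $t<z$,
$$t(\gamma-b)\le z(\gamma-b)\le(s+t-z)b\le sb. \tag{5}$$

- If $k\ge s$, then $\Psi\le-sb+t(\gamma-b)\le0$ by (5).
- If $k<s$ and $t\le b$, then (4) gives
$$\Psi\le k(\eta-b)+b(k+\eta-b)-s\eta=(k-s)\eta+b(\eta-b)\le0 .$$
- If $k<s$ and $t>b$, then (B2) applies. The lifted vectors indexed by $P$ have nullity at most $\nu(B)\le\gamma-s$, and modulo $L$ they have nullity $\beta$. Their span therefore meets $L$ in dimension at least $\beta-\gamma+s$. Hence $\beta\le\gamma-(s-k)$, and by (5),
$$\Psi\le k(\eta-b)+sb-t(s-k)-s\eta=(s-k)(b-\eta-t)\le0 .$$

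Thus (1) holds. Theorem 5 gives a basis of $V$ in which every lifted vector is $s$-sparse, and its image in $\mathbb{F}^d$ is the required dictionary. ∎

#### 5.2.1 The role of the characteristic

The assumption on $\mathbb{F}$ cannot simply be dropped.

**Example 2.** Let $d=3$, $s=2$ and $m=6$, so that $N=3$. Over any field containing $\mathbb{F}_4$, take the six points of a hyperoval in $\mathbb{P}^2(\mathbb{F}_4)$. Every line of that plane meets the hyperoval in zero or two points.

Three atoms would have to form a triangle whose sides split the six points into pairs. Two such sides meet at an $\mathbb{F}_4$-point off the hyperoval. The line joining this point to a fifth data point must contain the sixth. So the three sides are concurrent, a contradiction, and four atoms are needed.

## 6 Applications

### 6.1 An Algorithm for Arbitrary Data

**Corollary 11.** *Given any $X\in\mathbb{F}^{d\times m}$, a dictionary of size at most $N$ and its $s$-sparse coefficients can be computed deterministically in $m\,d^{O(1)}$ steps, counting field operations and zero tests at unit cost.*

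*Proof.* Lemma 3 uses only linear algebra. In Theorem 5, the algorithm of Theorem 2 supplies both the cobases and a maximizer of $\phi-\sigma$. If the maximizer it returns is $E$, then $\emptyset$ is also a maximizer, and we use that. The recursion has depth at most $|E|$.

In Lemma 9 there is no need to test (A) beforehand. Run matroid union with the required $q$. Either it reaches total size $u$, or its minimizer violates (3) and hence satisfies (A).

In the main theorem, Lemma 8 is applied at most $m$ times, each time to fewer than $2d$ vectors. Once those groups have been set aside, either $g<b$ or $n<d+z$. In the first case, Gaussian elimination and one use of Lemma 7 finish the work. In the second, fewer than $2d^2$ vectors remain, and the rest of the recursion costs $d^{O(1)}$. ∎

For almost all real data, the output is a smallest dictionary. For special data a smaller one may exist.

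### 6.2 Minimally and Globally Rigid Systems

As in [11], a *realization* of a hypergraph with one pin per hyperedge places the vertices in $\mathbb{P}^{d-1}$ so that the span of each hyperedge contains its pin.

**Corollary 12.** *Let $n\ge d$ and $(d-1)n=(d-s)m$. There is an $s$-uniform hypergraph with $n$ vertices and $m$ hyperedges that has the following properties for all real pins outside a hypersurface.*

1. *It has exactly one realization, even over $\mathbb{C}$.*
2. *The realization is given by rational functions of the pins with rational coefficients. In particular, it is real.*
3. *Deleting any one pin leaves infinitely many realizations.*

*Proof.* Apply Theorem 10 to the matrix $X$ of indeterminates over the field $\mathbb{Q}(X)$. Pad the supports to size $s$, and take them as hyperedges. Scale a chosen nonzero coordinate of each atom to 1.

With these supports and normalizations fixed, $\Phi(D,\Theta)=D\Theta$ is a polynomial map between affine spaces of dimension $(d-1)n+sm=dm$. The dictionary just found is a rational map $\psi$ with $\Phi\circ\psi=\mathrm{id}$. Being injective, $\psi$ has Zariski dense image, so $\Phi$ is birational. A generic complex fibre of $\Phi$ is therefore the single point $\psi(X)$.

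Realizations in which one of the chosen coordinates vanishes depend, together with their coefficients, on fewer than $dm$ parameters. They do not occur for generic pins. This proves properties 1 and 2.

For property 3, keep $m-1$ generic pins fixed. Almost every position of the last pin is realizable, whereas finitely many realizations would confine it to finitely many proper subspaces. ∎

Bar-joint frameworks behave differently. There, generic global rigidity on at least $d+2$ vertices in $\mathbb{R}^d$ requires every edge to be redundant [7].

### 6.3 Linear Data Structures

A *linear data structure* for queries $x_1,\ldots,x_m$ stores $n$ linear functions of an input $w\in\mathbb{F}^d$. It answers each query $x_j^{\mathsf T}w$ by a linear combination of at most $s$ stored values, called *probes*. The least possible $n$ is $n_s(X)$ [4, Lemma 2]. Theorem 10 therefore gives the following.

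**Corollary 13.** *Any $m\ge d$ linear queries on $\mathbb{F}^d$ can be answered with $s$ probes from $N$ stored values. If $\mathbb{F}$ is infinite, some sets of queries require $N$ stored values.*

## 7 Open Questions

Example 2 is the only failure of the bound that we know.

**Question 1.** In characteristic at most $d$, for which $(d,s,m)$ does the maximum of $n_s(X)$ exceed $N$?

The systems of [11] also allow pinning subspaces of higher dimension.

**Question 2.** Given $m$ arbitrary $k$-dimensional subspaces of $\mathbb{R}^d$, with $1<k<s$, how many atoms are needed so that each subspace lies in the span of $s$ atoms? Are generic subspaces again the worst case?

Our algorithm uses exact arithmetic and does not control the size of the coefficients.

**Question 3.** For unit data vectors, can one always choose $N$ unit atoms so that the $s$-sparse coefficients are bounded by a polynomial in $d$?

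## 8 Conclusion

We determined the largest dictionary size that $m$ vectors in $\mathbb{R}^d$ can require at sparsity $s$. It equals the generic size, so neither degenerate data nor the restriction to real atoms costs an extra atom. The proof chooses the support hypergraph from the data by matroid union and realizes it by linear algebra. It also yields an algorithm that is linear in $m$ and polynomial in $d$, and pinned subspace-incidence systems that are both minimally and globally rigid.
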